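# Calibrated Abstraction Sampling in Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Abstraction Sampling gives unbiased estimates of the partition function over AND/OR search trees. We bound the cost of making such an estimate accurate when neither the heuristic nor the abstraction is exact. Our sampler is unbiased for every upper-bounding heuristic and every fixed abstraction, proper or not. Suppose that there are $n$ variables, at most $m$ abstract states per variable, and that the ratio of heuristic to true value is finite and varies by at most a known factor $K$ within each abstract state. After a calibration that succeeds with probability 0.99, the relative variance is at most $\epsilon^2$. With probability 0.95 the sampler expands at most $m\,n^{O(1)}K^{D}/\epsilon^2$ nodes, up to logarithmic factors. Here $D$ is an explicit, generally fractional, parameter of the pseudo tree. A query lower bound shows that the exponent $D$ is optimal for every pseudo tree whose non-branching segments are at least logarithmically long. On complete binary trees with such segments and $b$ levels of branching, $D=1+b/2$, while the existing Abstraction Sampling schemes need exponent $b+1$ in the worst case.

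## 1 INTRODUCTION

Suppose we must sum the costs of all solutions of an AND/OR search tree that is far too large to generate. We have a heuristic that overestimates the value of each node, perhaps enormously, and an abstraction that groups nodes on which the heuristic errs by similar factors. How many nodes must we visit?

Abstraction Sampling [Broka *et al.*, 2018], which descends from the tree estimators of [Knuth, 1975] and [Chen, 1992], keeps one random representative of each abstract state. Its main theorem is unbiasedness for *proper* abstractions. Properness leads to probes of size $O(nm^{b+1})$, where $b$ is the largest number of branching variables on a path of the pseudo tree. The AOAS scheme of [Kask *et al.*, 2020] is unbiased without properness and keeps at most $m$ nodes per variable. [Pezeshki *et al.*, 2024] equip it with further families of abstractions. These schemes have zero variance under suitable exactness conditions. To our knowledge, no bound for them says how the cost of an accurate estimate depends on the quality of an inexact abstraction and on the pseudo tree.

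More is known for OR trees. Values known within a polynomial factor suffice for efficient counting and sampling [Sinclair and Jerrum, 1989], and there are recent guarantees of this kind for backtracking and particle methods [Rohatgi *et al.*, 2025, Golowich *et al.*, 2026]. An AND/OR tree can be flattened into an OR tree, but the errors of all unfinished subproblems then multiply. The unbiased estimator of [Vatsa and Eiers, 2026] for circuits takes time polynomial in the explicit circuit, whereas our tree is implicit and exponentially large.

Several of our ingredients are borrowed. We process sibling subproblems in sequence and weight by estimates for those still pending, as AOAS does. We split and discard samples according to their weights, as in [Grassberger, 1997]. Pilot runs are a standard form of lookahead [Lin *et al.*, 2013], and estimating a mean from a Gamma-distributed waiting time follows [Huber, 2017].

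**Our Contributions.** We introduce Calibrated Abstraction Sampling (CAS). It retains unbiasedness without properness and adds a variance guarantee, at a cost governed by $K^D$, whenever the abstraction has a known finite *spread* $K$ (Theorems 1 and 2). Two ideas make this possible. Pilots that are much too short to solve a subproblem still give a useful upper bound on its value, and a run that takes too long reveals an abstract state whose heuristic can be corrected. For pseudo trees with long segments we prove that no query algorithm has a smaller exponent (Theorem 5). On complete binary trees of this kind the earlier schemes need nearly twice the exponent (Theorem 6). The results are theoretical, and our polynomial factors are large.

## 2 BACKGROUND

**AND/OR search spaces.** We follow [Dechter and Mateescu, 2007]. A pseudo tree $\mathcal T$ is a rooted tree on the $n$ variables such that the scope of each factor lies on a root-to-leaf path. An OR node $u$ of variable $X$ has one AND child $s$ for each value of $X$, with a cost $c(s)\ge0$. An AND node of $X$ has one OR child for each child of $X$ in $\mathcal T$. Values are defined by

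$$Z(u)=\sum_{s\in ch(u)}c(s)Z(s),\qquad Z(s)=\prod_{u\in ch(s)}Z(u).$$

The partition function $Z$ is the value of the root OR node $u_0$. We assume $Z>0$.

A heuristic $h$ satisfies $h(s)\ge Z(s)$ at all AND nodes. We delete nodes with $c(s)h(s)=0$ together with their subtrees, which changes no remaining value. An abstraction $a$ is a fixed partition of the AND nodes of each variable into at most $m$ abstract states.

A *query* reads $c$, $h$ and $a$ at one AND node. An *expansion* of an AND node queries its AND grandchildren, and repeated expansions are counted each time. The children of $u_0$ are given. We assume exact arithmetic and exact random draws.

DEFINITION **1 (spread)** *The pair $(a,h)$ has spread at most $K$ if every remaining AND node has positive value and*

$$a(s)=a(s')\ \Longrightarrow\ \frac{h(s)}{Z(s)}\le K\,\frac{h(s')}{Z(s')}.$$

Finite spread requires $h$ to recognize dead ends. It places no bound on $h/Z$ itself.

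**The shape of the pseudo tree.** Let $L_X$ be the number of leaves in the subtree of $X$, and let $d_X$ be the number of variables on its longest downward path. For these and later parameters, dropping the subscript means the value at the root. A *segment* is a maximal downward path in which every variable but the last has exactly one child.

DEFINITION **2 (fractional branching depth)** *For a leaf, $D_X=1$. If $X$ has children $Y_1,\dots,Y_r$, then $D_X$ is the unique number for which*

$$\alpha_j=\max\{0,\ D_{Y_j}+1-D_X\}\qquad\text{satisfy}\qquad \sum_j\alpha_j=1.$$

With two children the recursion reads $D_X=\max\{D_1,D_2,(D_1+D_2+1)/2\}$. It is a fractional relative of the Strahler number (see [Esparza *et al.*, 2014]). Lengthening segments does not change $D$.

**Example 1** *A chain has $D=1$. A root with $r$ chains below it has $D=2-1/r$. A complete binary tree with $b$ levels of branching has $D=1+b/2$. A spine with one side chain at each of $b$ branching variables has $D=2-2^{-b}$.*

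Since $\alpha_j\le1$, we have $D_{Y_j}\le D_X$. If exactly $p$ children have $\alpha_j>0$, then $D_X$ exceeds the average of their depths by $1-1/p$, which is at most $\min\{1,\frac12\log_2p\}$. Induction and concavity of the logarithm give

$$1\le D\le1+\min\{b,\ \tfrac12\log_2L\}.\tag{1}$$

## 3 CALIBRATED ABSTRACTION SAMPLING

**A Motivating Example.** The following calculation is informal. Consider AND nodes with two subproblems, each needing $W$ expansions for a rough estimate. If the heuristic can be $K$ times too high, we inspect $K$ such nodes for each one that matters. Solving them all costs about $KW$.

Instead, spend only $B\ll W$ expansions on the second subproblem of each node. Seeing nothing in so short a run suggests an upper bound that is too high by a factor $W/B$. Using that bound, we oversample the first subproblems by the same factor. The total cost is about $KB+W^2/B$, which is $2\sqrt K\,W$ at the best $B$. A branching thus adds one half to the exponent.

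### 3.1 THE ALGORITHM

The basic sampler takes positive weights $H(s)$ on AND nodes and a parameter $\bar K\ge1$. Number the children $Y_1,\dots,Y_r$ of each variable $X$ so that $Y_r$ has the most leaves, and write subscript $j$ for $Y_j$. Set

$$V_X=d_XL_X^2,\qquad v_X=V_X-\sum_jV_j,\qquad A_X=d_XL_X^{16}\bar K^{D_X},$$

$$\sigma_j=\frac{L_j}{L_X},\qquad\delta=1-\sigma_r,\qquad g_j=1+\lceil1/\sigma_j\rceil,\qquad B_j=\frac{\sigma_j^2\delta^2V_XA_X}{12\bar K}.$$

At a leaf put $\delta=0$. Since $\sum_jV_j\le(d_X-1)(1-\delta)L_X^2$,

$$v_X\ge\max\{1,\ \delta V_X\}.\tag{2}$$

The budgets $B_j$ are used only when $r\ge2$. In that case $\sigma_j,\delta\ge1/L_X$, so $1\le B_j\le VA$.

**Algorithm 1: The basic sampler.** In each procedure, $X$ is the variable of the argument. All calls use fresh randomness.

- **Stream$(u)$.** For each child $s$ of $u$, calls to Trial$(s)$ arrive as an independent Poisson process of rate $c(s)H(s)/v_X$. They are executed in order of arrival, and execution takes no stream time. Let $N_u(\lambda)$ be the total yield of the trials arriving by time $\lambda$.

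- **Episode$(u,R,B)$.** Run Stream$(u)$. At each expansion, including those in nested calls, this episode's *alarm* rings with probability $1/B$ and ends the episode. Each completed trial of the stream, with yield $y$, ends the episode with probability $y/(y+R)$. Return the arrival time $\tau$ of the trial that ended it.

- **Pilot$(u,g,B)$.** Run $g$ copies of Episode$(u,(g-1)V_X,B)$. Return $t=g^2V_X/(\tau_1+\dots+\tau_g)$.

- **Trial$(s)$.**
  1. Expand $s$, with OR children $u_1,\dots,u_r$. If one of them is childless, yield 0.
  2. Set $t_1=1$, and $t_j=\text{Pilot}(u_j,g_j,B_j)$ for $2\le j\le r$.
  3. Set $y_0=v_X\,t_1\cdots t_r/H(s)$. For $j=1,\dots,r$, set $y_j=N_{u_j}(y_{j-1}/t_j)$.
  4. Yield $y_r$.

### 3.2 CALIBRATING THE ABSTRACT STATES

The basic sampler needs $H$ to be on the right scale. CAS learns one scale factor $\gamma_i$ per abstract state and uses $H(s)=\gamma_{a(s)}h(s)$. Nodes in an abstract state therefore share a correction, where in earlier schemes they share a representative.

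To decide which state to correct, we assign responsibility for each expansion. The *main trials* of Stream$(u)$ are its own trials and, recursively, the trials that main trials launch in step 3. A main trial *owns* its expansion in step 1 and all expansions inside its pilots. The *path* of an expansion consists of the AND nodes from a child of $u$ down to the node of its owner.

Given $K\ge1$ and $0<\epsilon\le1$, set

$$\bar K=4K,\qquad\eta=\frac1{20n},\qquad T=\frac{16VA}{\eta^2\epsilon^2},\qquad R_X=\frac{\eta T}{16A_X},$$

$$P=1+\lceil nm(2+\log_2K)\rceil,\qquad J=\lceil C\eta^{-2}\ln(2nP)\rceil,$$

where $C$ is a sufficiently large absolute constant.

**Algorithm 2: CAS.**

- **Value$(u)$.**
  1. Run $J$ copies of Episode$(u,R_X,T)$. If at most $\eta J/4$ end by their alarm, return $R_XJ/(\tau_1+\dots+\tau_J)$.
  2. Otherwise, consider each expansion at which one of these alarms rang, and each node $s$ on its path that has no childless OR child. Compute
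  $$\gamma'=\frac{\sqrt2\,K}{h(s)}\prod_{u'\in ch(s)}\text{Value}(u').$$
  If $\gamma'\le\gamma_{a(s)}/2$, set $\gamma_{a(s)}=\gamma'$ and end the current phase, abandoning all open calls.
  3. If step 2 finishes without an update, stop calibration with failure.

- **Calibration.** Start with all $\gamma_i=1$. Run at most $P$ phases, each beginning with Value$(u_0)$. Stop when that call returns a number $\tilde Z$. On failure, or if the phases run out, set $\tilde Z=\sum_{s\in ch(u_0)}c(s)H(s)$.

- **Estimation.** Set $\lambda=2V/(\epsilon^2\tilde Z)$ and output $\hat Z=N_{u_0}(\lambda)/\lambda$.

## 4 PROPERTIES

All proofs are in the supplementary materials.

**Unbiasedness.** The mean is correct even if the supplied $K$ is wrong.

THEOREM **1 (unbiasedness)** *For every heuristic $h\ge Z$, every abstraction and every $K\ge1$, CAS halts almost surely, $\hat Z\ge0$, and $E\hat Z=Z$. This also holds conditionally on the outcome of calibration.*

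**Complexity.** Our main result bounds the cost of reaching a given variance.

THEOREM **2 (variance and complexity)** *Suppose $(a,h)$ has spread at most the supplied $K$.*

1. *With probability at least 0.99, calibration has an outcome given which $\mathrm{Var}(\hat Z)\le\epsilon^2Z^2$.*
2. *With probability at least 0.95, the total number of expansions is*
$$O\!\left(m\,n^{30}\log^3(2nmK)\cdot\frac{K^D}{\epsilon^2}\right).$$

The bound is nearly linear in $m$, however often the pseudo tree branches. We have not optimized the power of $n$. If the heuristic is already on the right scale, calibration can be omitted and the bounds hold without conditioning.

THEOREM **3 (accurate heuristic)** *If $Z(s)\le h(s)\le KZ(s)$ at all AND nodes and $K$ is known, Algorithm 1 gives an unbiased estimate with variance at most $\epsilon^2Z^2$, using at most $8d^2L^{18}K^D/\epsilon^2$ expansions in expectation.*

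For an OR tree this is $8n^2K/\epsilon^2$.

## 5 ON VARIANCE AND THE SHAPE OF THE PSEUDO TREE

When $h$ recognizes dead ends, both zero-variance conditions of [Broka *et al.*, 2018] imply spread 1. In this extreme case a much simpler calibration retains exactness without the factor $m^{b+1}$.

THEOREM **4 (exact abstraction)** *There is a sampler that makes at most $n(m+1)$ expansions, is unbiased for every $a$ and every $h\ge Z$, and outputs $Z$ exactly when the spread is 1.*

For larger spread, the factor $K^D/\epsilon^2$ is unavoidable, even for biased estimators that may query any node.

THEOREM **5 (lower bound)** *Let $K\ge2$ and $0<\epsilon\le1/40$. Let $\mathcal T$ be any pseudo tree of binary variables in which every segment has at least $\log_2(30(b+1)K/\epsilon^2)$ variables, and fix any abstraction. Suppose an algorithm makes at most $Q$ queries and, for every model on $\mathcal T$ and every $h$ with $Z(s)\le h(s)\le KZ(s)$, outputs a number in $[(1-\epsilon)Z,(1+\epsilon)Z]$ with probability at least $2/3$. Then*

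$$Q\ge\frac{K^D}{120000\,\epsilon^2}.$$

**Corollary 1** *Fix a tree shape, $m$, and $\epsilon\le1/40$. Give every segment $\lceil\log_2(30(b+1)K/\epsilon^2)\rceil$ binary variables. As $K\to\infty$, the worst-case number of queries needed for relative error $\epsilon$ with probability $2/3$, under spread at most $K$, is $K^{D+o(1)}$.*

For the upper bound, run CAS with $\epsilon/4$, stop it at the bound of Theorem 2, and apply Chebyshev's inequality. Here $n=O(\log K)$ and an expansion makes at most $2L$ queries.

## 6 COMPARISON WITH EARLIER SCHEMES

Call a sampler *blind at* a leaf variable $W$ if, for fixed random choices, the set of nodes of $W$ that it queries does not depend on the costs at leaf variables.

AOAS is blind at the first leaf of its depth-first order, because each probe generates those nodes before reading any leaf cost. The scheme of [Broka *et al.*, 2018] is also blind, because its selections above $W$ use only weights, path costs and heuristic values. The same holds for the average of any fixed number of independent probes, with any abstraction that does not consult unread costs.

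THEOREM **6 (separation)** *Let $b\ge1$ and $K\ge10(b+1)$. Let $\mathcal T$ be a complete binary tree with $b$ levels of branching and segments of $\lceil\log_2K\rceil$ binary variables. Consider a nonnegative sampler that is blind at some leaf variable and unbiased whenever $h\ge Z$. If it achieves $\Pr(\hat Z\ge Z/2)\ge2/3$ whenever $Z(s)\le h(s)\le KZ(s)$ at all AND nodes, then on some such input its expected number of queries is at least*

$$\frac13\left(\frac{K}{9(b+1)}\right)^{b+1}.$$

For fixed $b$ and $\epsilon$, Theorem 3 handles all these inputs with $O(K^{1+b/2}\log^2K)$ expected queries. Thus the small probes of AOAS do not remove the exponent $b+1$ from its worst-case total cost, while short pilots nearly halve it.

## 7 CONCLUSION

For abstractions of known finite spread $K$, an unbiased and accurate estimate can be obtained at a cost governed by $K^D$. On pseudo trees with long segments this exponent is optimal in the query model. The lower bound does not apply to algorithms that exploit the factors in other ways.

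Three questions remain. Can the polynomial overhead be made practical? Must $m$ multiply $K^D$? Can the worst-case spread be replaced by an average that tolerates unrecognized dead ends?

## SUPPLEMENTARY MATERIALS - MOMENTS AND UNBIASEDNESS

Fix an OR node $u$ of variable $X$. Let $\nu$ be the total arrival rate of its stream. Let $y$ and $w$ be the yield and the number of expansions of a random trial of that stream, run to completion. With budget $B\ge1$, trials in which the alarm rings arrive at rate

$$\kappa_B(u)=\nu\,E[1-(1-1/B)^w].$$

The function $x\mapsto1-(1-x)^w$ is concave on $[0,1]$ and vanishes at 0. Hence

$$B\kappa_B(u)\ \text{ is nondecreasing in }B\text{ and is at most }\nu Ew.\tag{3}$$

Call $H$ *safe* if $0<Z(s)\le H(s)$ at all AND nodes.

LEMMA **1 (moments)**

*(a) For every positive $H$, trials halt almost surely and $EN_u(\lambda)=\lambda Z(u)$.*

*(b) If $H$ is safe, then $\nu Ey^2\le V_XZ(u)$, and so $\mathrm{Var}\,N_u(\lambda)\le V_X\lambda Z(u)$.*

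*(c) If $H$ is safe, the output of Episode$(u,R,B)$ is exponential with a rate $\rho$ satisfying*

$$\frac{Z(u)}{R+V_X}\le\rho\le\frac{Z(u)}R+\kappa_B(u),\tag{4}$$

*and $t=\mathrm{Pilot}(u,g,B)$, for $g\ge2$, satisfies*

$$E\frac{Z(u)}t\le1,\qquad E\frac t{Z(u)}\le\Big(\frac g{g-1}\Big)^2\Big(1+\frac{(g-1)V_X\kappa_B(u)}{Z(u)}\Big).\tag{5}$$

**Proof.** We use induction from the leaves of $\mathcal T$. Consider a trial at a child $s$ of $u$. Write $Z_j=Z(u_j)$ and $\mu=v_XZ(s)/H(s)$.

(a) If some $u_j$ is childless, the yield is $0=\mu$. Otherwise the pilots halt with positive outputs, because every trial inside them halts and has probability at least $1/B_j$ of ringing the alarm. Step 3 launches finitely many trials. Given the pilot outputs $\mathbf t$ and $y_{j-1}$, the mean of $y_j$ is $y_{j-1}Z_j/t_j$. So, given $\mathbf t$,

$$M_j=y_j\prod_{i>j}\frac{Z_i}{t_i}\qquad(0\le j\le r)$$

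is a martingale with $M_0=\mu$ and $M_r=y_r$. In particular,

$$E[y_j\mid\mathbf t]=\mu\prod_{i>j}\frac{t_i}{Z_i}.\tag{6}$$

The arrival rate at $s$ times $\mu$ is $c(s)Z(s)$. Summing over $s$ proves (a).

(b) By induction and (6),

$$E[(M_j-M_{j-1})^2\mid\mathbf t]\le V_j\,E[y_j\mid\mathbf t]\prod_{i>j}\frac{Z_i^2}{t_i^2}=V_j\,\mu\prod_{i>j}\frac{Z_i}{t_i}.$$

The pilots are independent, so by (5) the last product has mean at most 1. Safety gives $\mu\le v_X$. Therefore $Ey_r^2\le\mu^2+\mu\sum_jV_j\le\mu V_X$. Multiply by the arrival rate and sum over $s$. The variance of the compound Poisson variable $N_u(\lambda)$ is $\lambda\nu Ey^2$.

(c) The trials that would end the episode form a thinned Poisson process. Its rate $\rho$ lies between $\rho_0=\nu E[y/(y+R)]$ and $\rho_0+\kappa_B(u)$. Clearly $\rho_0\le Z(u)/R$. By Cauchy–Schwarz and (b),

$$\rho_0\ge\frac{(\nu Ey)^2}{\nu E[y(y+R)]}\ge\frac{Z(u)}{V_X+R}.$$

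This proves (4). A sum $\tau$ of $g$ such exponentials has $E\tau=g/\rho$ and $E[1/\tau]=\rho/(g-1)$. Substituting $R=(g-1)V_X$ gives (5). □

**Proof of Theorem 1.** Every $\gamma_i$ stays positive. Calls to Value recurse only to lower variables, so calibration runs finitely many episodes. Each has a finite budget and a nonempty stream, so it halts almost surely. Given the outcome, $H$ and $\lambda>0$ are fixed, and Lemma 1(a) applies. □

## SUPPLEMENTARY MATERIALS - COMPLEXITY

Fix a safe $H$ and a number $T\ge VA$. We use three terms.

- An AND node $s$ is *tight* if $H(s)\le\bar KZ(s)$.
- An OR node $u$ of variable $X$ is *fast* if $\kappa_T(u)\le16A_XZ(u)/T$.
- An expansion in Stream$(u)$ is *regular* if every node on its path is tight and has only fast OR children.

Let $G(u)$ be the expected number of regular expansions per unit of time in Stream$(u)$.

LEMMA **2 (regular work)** *$G(u)\le A_XZ(u)$ for every OR node $u$ of variable $X$.*

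**Proof.** We use induction from the leaves. A child $s$ of $u$ contributes only if it is tight and all its OR children are fast. Fix such an $s$. Its trials arrive at rate at most $\bar Kc(s)Z(s)/v_X$. Each owns at most $1+\sum_{j\ge2}g_jB_j$ expansions in expectation, since an episode with budget $B$ makes at most $B$ in expectation.

By induction, the $j$th stream of step 3 makes at most $A_jZ_jE[y_{j-1}/t_j]=A_jEy_j$ regular expansions in expectation. Put $x_i=E[t_i/Z_i]$. By (6), the contribution of $s$ to $G(u)$ is at most $c(s)Z(s)$ times

$$\frac{\bar K}{v_X}+\frac{\bar K}{v_X}\sum_{j\ge2}g_jB_j+\sum_{j=1}^rA_j\prod_{i>j}x_i.\tag{7}$$

It suffices to bound (7) by $A_X$. Let $A'=(1-1/d_X)A_X$. Since $D_j-D_X\le\alpha_j-1$,

$$A_j\le A'\sigma_j^{16}\bar K^{\alpha_j-1},\qquad V_j\le\sigma_j^2V_X.\tag{8}$$

The first term of (7) is at most $\bar K\le A_X-A'$. The term $j=r$ of the last sum is at most $(1-\delta)A'$. This settles $r\le1$.

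Now let $r\ge2$. Using $g_j\le3/\sigma_j$, (2) and $d_X\ge2$, the second term of (7) is at most $\delta A_X/4\le\delta A'/2$.

It remains to bound the terms $j<r$ by $\delta A'/2$ in total. Each $u_i$ is fast and $B_i\le T$, so (3) gives $\kappa_{B_i}(u_i)\le16A_iZ_i/B_i$. Also $1/\sigma_i\le g_i-1\le2/\sigma_i$. By (5) and (8), for $i\ge2$,

$$x_i\le(1+\sigma_i)^2\Big(1+\frac{32V_iA_i}{\sigma_iB_i}\Big)\le(1+\sigma_i)^2\Big(1+\frac{384\,\sigma_i^{15}}{\delta^2}\Big)\bar K^{\alpha_i}.$$

For $i<r$ we have $\sigma_i\le\min\{\delta,1/2\}$, so $\sigma_i^{15}/\delta^2\le2^{-12}\sigma_i$. For $i=r$ the middle factor is at most $385/\delta^2$. Since $\sum_i\sigma_i=\sum_i\alpha_i=1$, every $j<r$ satisfies

$$\prod_{i>j}x_i\le\frac{385\,e^{2+384/4096}}{\delta^2}\,\bar K^{1-\alpha_j}\le\frac{2^{12}}{\delta^2}\,\bar K^{1-\alpha_j}.$$

The power of $\bar K$ cancels the one in (8). Finally, $\sum_{j<r}\sigma_j^{16}\le2^{-13}\delta^2\sum_{j<r}\sigma_j=2^{-13}\delta^3$, which gives the required $\delta A'/2$. □

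**Proof of Theorem 3.** Take $H=h$, $\bar K=K$ and $T=VA$. Then $H$ is safe and all AND nodes are tight. If all OR nodes strictly below $u$ are fast, every expansion in Stream$(u)$ is regular, and $u$ is fast by (3) and Lemma 2. By induction, all expansions are regular.

Let $t=\text{Pilot}(u_0,2,\infty)$, with no alarm. By (5), $E[Z/t]\le1$ and $E[t/Z]\le4$. Output $N_{u_0}(\lambda)/\lambda$ with $\lambda=4V/(\epsilon^2t)$. This is unbiased given $t$, and its variance is at most $VZ\,E[1/\lambda]\le\epsilon^2Z^2$.

By Wald's identity and (4), each of the two pilot episodes costs $G(u_0)/\rho\le2VA$ in expectation. The final stream costs at most $AZ\,E\lambda\le4VA/\epsilon^2$. The total is at most $8VA/\epsilon^2$. □

**Proof of Theorem 2.**

*One call.* Consider a call Value$(u)$ made while $H$ is safe, and write $R=R_X$. Then $R\ge V_X/\eta$, and $u$ is fast exactly when $\kappa_T(u)\le\eta Z(u)/R$.

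An episode ends by alarm with probability $\kappa_T(u)/\rho$. If $u$ is not fast, (4) shows that this is at least $\eta/(1+\eta)\ge\eta/2$. For any $u$, the probability of ending by alarm at a regular expansion is at most

$$\frac{G(u)}{T\rho}\le\frac{A_X(R+V_X)}T\le\frac\eta8.$$

By Chernoff bounds, the following statements hold except with probability $O(e^{-\Omega(\eta^2J)})$, conditionally on the past.

- (i) If $u$ is not fast, more than $\eta J/4$ episodes end by alarm.
- (ii) At most $\eta J/4$ episodes end by alarm at a regular expansion.
- (iii) $J/(\tau_1+\dots+\tau_J)$ is within a factor $1+\eta$ of $\rho$.

Assume (i)–(iii). If the call returns, then $u$ is fast. By (4), $R\rho$ is then within a factor $1+\eta$ of $Z(u)$, so the returned number is within a factor $(1+\eta)^2$ of $Z(u)$. If the call enters step 2, one of the alarms rang at an expansion that is not regular.

*Number of calls.* A call that enters step 2 never returns. Within a phase such calls are therefore nested, and there are at most $n$ of them. Each makes at most $Jn$ further calls, because the OR children of the nodes on a path belong to distinct variables. So there are at most $P(1+Jn^2)$ calls in all.

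Let $\mathcal E$ be the event that (i)–(iii) hold in every call made while $H$ is safe. For large enough $C$, a union bound gives $\Pr(\mathcal E)\ge0.99$. We now work on $\mathcal E$.

*Updates are safe and few.* Let $\gamma_i^*=\max_{a(s)=i}Z(s)/h(s)$. Initially $H=h$ is safe. While it remains safe, a product of at most $n$ returned values is accurate within a factor $(1+\eta)^{2n}<\sqrt2$. Thus, for $a(s)=i$, the spread assumption gives

$$\gamma_i^*\le K\frac{Z(s)}{h(s)}\le\gamma'\le2K\frac{Z(s)}{h(s)}\le2K\gamma_i^*.\tag{9}$$

So $H$ stays safe. After its first update, $\gamma_i$ lies in $[\gamma_i^*,2K\gamma_i^*]$, and every later update at least halves it. Each state is therefore updated at most $2+\log_2K$ times, and there are fewer than $P$ updates.

*There is no failure.* Suppose a call completed step 2 without an update. All its subcalls returned, so all OR children of nodes on the examined paths are fast. One of these paths belongs to an expansion that is not regular, and so contains a node with $\gamma_{a(s)}h(s)>4KZ(s)$. By (9), this node has $\gamma'<\gamma_{a(s)}/2$ and triggers an update, a contradiction.

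Hence some call Value$(u_0)$ returns. At that point $H$ is safe, $u_0$ is fast, and $Z/2\le\tilde Z\le2Z$. Lemma 1(b) bounds the conditional variance by $VZ/\lambda\le\epsilon^2Z^2$. This proves part 1.

*Cost.* Attach an imaginary alarm with budget $T$ to the final stream. It rings with probability at most $\lambda\kappa_T(u_0)\le4\eta^2\le0.01$. Given that the stream makes at least $T$ expansions, it rings with probability at least $1/2$. So, given $\mathcal E$, the final stream makes $T$ or more expansions with probability at most 0.02.

Without any conditioning, each calibration episode costs at most $T$ in expectation. By Markov's inequality, calibration costs at most $100P(1+Jn^2)JT$ with probability at least 0.99. This quantity is

$$O\big(mn^9\log^3(2nmK)\,VA/\epsilon^2\big).$$

By (1), $VA=d^2L^{18}(4K)^D\le4n^{21}K^D$. Adding the three failure probabilities proves part 2. □

**Proof of Theorem 4.** Set each $\gamma_i$ when a node $s$ of state $i$ is first queried. To do so, expand $s$, which recursively sets the factors of its grandchildren, and put

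$$\gamma_i=\frac1{h(s)}\prod_{u\in ch(s)}\ \sum_{s'\in ch(u)}c(s')H(s').$$

Use $\gamma_i=1$ if this is zero. Each state causes one expansion.

Now draw one solution subtree from the top down, in a fixed variable order. At each OR node choose a child $s$ with probability $p(s)\propto c(s)H(s)$. Output $\prod_s c(s)/p(s)$ over the chosen nodes, or 0 if a childless OR node is reached. This takes at most $n$ further expansions.

The probabilities are determined by the earlier choices, and every solution of positive cost has positive probability. So the estimate is unbiased. If the spread is 1, induction from the leaves gives $H(s)=Z(s)$ on every state whose factor has been set, and the product telescopes to $Z$. □

## SUPPLEMENTARY MATERIALS - LOWER BOUNDS

In both constructions, all costs are 1 except at leaf variables. Each leaf variable has one factor whose scope is its whole root path, so any assignment of leaf costs is a graphical model with pseudo tree $\mathcal T$. Let $Z^0$ denote values in the model with all costs 1.

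**Proof of Theorem 5.** Take $h(s)=KZ^0(s)$. Only queries at leaves then carry information. The *gain* of an AND node is $c(s)Z(s)/Z^0(s)$, and that of an OR node is $Z(u)/Z^0(u)$. Gains average at OR nodes and multiply at internal AND nodes. If all gains lie in $[1,K]$, then $Z(s)\le h(s)\le KZ(s)$ everywhere.

*Hiding a gain.* Let $\theta=1+1/(b+1)$, and let $b_X$ be the largest number of branching variables on a downward path from $X$. We claim the following. Suppose $X$ ends a segment, $s$ is an AND node of $X$, and $\beta\in[1,K]$. Then there is a random assignment of the leaf costs in the subtree of $s$ such that:

- $s$ has gain exactly $\beta$;
- all gains in the subtree lie in $[1,K]$;
- each given leaf has cost different from 1 with probability at most $\theta^{b_X}K^{1-D_X}$.

For a leaf, set $c(s)=\beta$. Otherwise consider each OR child $u_j$. If $\alpha_j=0$, leave all costs below it equal to 1. If $\alpha_j>0$, let its segment have $\ell$ variables. Among the $2^\ell$ nodes below $u_j$ that end this segment, choose a uniformly random subset of size $\lceil2^\ell K^{\alpha_j-1}\rceil$. Since $2^\ell\ge(b+1)K$, the chosen fraction $f$ satisfies

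$$K^{\alpha_j-1}\le f\le\theta K^{\alpha_j-1}.$$

Recursively give each chosen node the gain

$$1+\frac{\beta^{\alpha_j}-1}f\le1+K-K^{1-\alpha_j}\le K,$$

and leave all other costs equal to 1. Then $u_j$ has gain $\beta^{\alpha_j}$, so $s$ has gain $\beta$. A given leaf below $u_j$ is changed with probability at most

$$\theta K^{\alpha_j-1}\cdot\theta^{b_X-1}K^{1-D_j}=\theta^{b_X}K^{1-D_X}.$$

This proves the claim.

*Two distributions.* Call the nodes that end the root segment *cells*. There are at least $30K/\epsilon^2$ of them. For each cell, independently draw a *latent* assignment with gain $K$. It changes any given leaf with probability at most $p=3K^{1-D}$.

Under hypothesis $i\in\{0,1\}$, each cell is independently *active* with probability $f_i$, where $f_0=1/K$ and $f_1=(1+20\epsilon)/K\le3/4$. Active cells use their latent assignment, and the others have all costs 1.

The root gain has mean $z_i=1+(K-1)f_i$ and variance at most $\epsilon^2/20$. So it is within $\epsilon$ of $z_i$ with probability at least $19/20$. Also $z_0\le2$, $z_1\le3$ and $z_1-z_0\ge10\epsilon$. Comparing $\hat Z/Z^0(u_0)$ with $z_0+5\epsilon$ therefore identifies the hypothesis with probability at least $2/3-1/20$ in each case. The two output distributions have total variation distance more than $1/5$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $2/25$.

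*Information per query.* A cell is *opened* when a query first reaches a leaf changed by its latent assignment. Until then, its answers do not depend on whether it is active.

Fix a cell and condition on everything except its latent assignment. Let $q$ be the number of queries the algorithm would make in this cell if all its costs were 1. The real run agrees with that run until the cell is opened. So the cell is opened with probability at most $\min\{1,pq\}$, while the expected number of real queries in it is at least

$$\sum_{j=1}^q\max\{0,\,1-(j-1)p\}\ge\tfrac12\min\{q,1/p\}.$$

Summing over cells, the expected number opened is at most $2pQ$.

Given the latent assignments and the algorithm's random choices, the run is determined by the activity bits of the opened cells. Each opening exposes one fresh bit, whose divergence between the hypotheses is at most

$$\frac{(f_1-f_0)^2}{f_1(1-f_1)}\le\frac{1600\,\epsilon^2}K.$$

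The chain rule and data processing give $2/25\le2pQ\cdot1600\epsilon^2/K=9600\,Q\epsilon^2K^{-D}$. □

**Proof of Theorem 6.** Let the sampler be blind at $W$. Number the segments on the path from the root to $W$ by $0,\dots,b$, and let $\ell=\lceil\log_2K\rceil$. Choose a multiple $f$ of $2^{-\ell}$ in $[8(b+1)/K,\ 9(b+1)/K]$. For each of these segments, independently mark a uniformly random fraction $f$ of its assignments.

Let the factor $\psi_i$ equal $K$ if the assignment of segment $i$ is marked, and 1 otherwise. Attach $\psi_b$ to $W$. For $i<b$, attach $\psi_i$ to a leaf variable in the subtree that leaves the path at the end of segment $i$. With $\phi=1-f+fK$, we have $Z=2^n\phi^{b+1}$.

Define $h(s)/Z^0(s)$ as a product over the factors $\psi_i$ attached strictly below $s$. The factor $\psi_i$ contributes $\phi$ if no variable of segment $i$ is assigned at $s$, and $K$ otherwise. Contributions of the first kind are exact. At most one is of the second kind, and its true value lies in $[1,K]$. So $Z(s)\le h(s)\le KZ(s)$. The heuristic does not depend on the marks, and it factors over OR children as AOAS expects.

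Call a node of $W$ *marked* if all $b+1$ segment assignments on its path are marked. Form a second model by setting the costs of these nodes to 0, keeping the same $h$. Its partition function $Z'$ satisfies

$$\frac{Z'}Z\le(b+1)\frac{1-f}\phi\le\frac{b+1}{fK}\le\frac18.$$

On the second model the sampler is nonnegative and unbiased, so it outputs at least $Z/2$ with probability at most $1/4$. The runs on the two models agree unless a marked node of $W$ is queried.

By blindness, the queried nodes of $W$ are independent of the marks. If their expected number is $Q$, a marked one is queried with probability at most $Qf^{b+1}$. Averaging over the marks gives $2/3\le1/4+Qf^{b+1}$, and so $Q\ge\frac13f^{-(b+1)}$, which proves the bound. □
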